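# Meta-Clustering by Following a Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai showed that labeled clustering problems offer a way around Kleinberg's impossibility theorem: an algorithm that takes its scale from them can be rich, consistent, and invariant under a common change of units. We give a short, self-contained proof based on Hartigan's leader algorithm. Two of the three axioms follow from one observation, that no comparison made by the algorithm changes its outcome. The proof also meets their requirement that a clustering have at least two clusters, which the original construction does not. Additionally, we reprove their other theorem, on learning the single-linkage threshold in quasilinear time, with the same error bound and without Kruskal's algorithm or an amortized analysis.

## 1. Introduction

Clustering needs a unit of length. Consider three points on a line, at 0, 1 and 3. Nothing in these numbers says whether a gap of 1 is small. Suppose, though, that earlier problems have supplied a radius $r=1$. We may then make the point 0 a *leader* and ask of each other point whether it lies within $r$ of the leader. The answers are yes and no, and the clusters are $\{0,1\}$ and $\{3\}$. Moving the accepted point closer changes neither answer. The same is true of moving the rejected point away, or of rescaling the radius along with the data. This is nearly our whole proof.

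Kleinberg (2003) proved that no clustering algorithm is at once scale-invariant, rich and consistent. One can escape this result by axiomatizing quality measures (Ackerman & Ben-David, 2008), by fixing the number of clusters (Zadeh & Ben-David, 2009), or by returning a hierarchy (Kuroda *et al.*, 2026). The idea of reading the scale from training problems is due to Garg & Kalai (2016; 2017). We take their possibility theorem, which their abstract highlights, to be their main result. We prove both of their theorems and keep their numbering.

Their proof of the possibility theorem uses single linkage and cites Kleinberg for two of the three axioms. The simplest complete form of it that we know checks those axioms directly on the connected components of a threshold graph, as in (van Laarhoven & Marchiori, 2014, Section 4.2). That argument is already brief, but it needs the partition into one cluster to be a legal output. Kleinberg allows this, and Garg and Kalai do so in an informal example, but their definition of a clustering excludes it.

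We make three contributions. First, we prove the possibility theorem under either convention, with no cited result and no reasoning about paths or connectivity. The leader algorithm is classical (Hartigan, 1975), and with a random order it is the pivot algorithm of Ailon *et al.* (2008). We claim only its use here. If one cluster is allowed, the gain over the written-out single-linkage argument is modest. If it is not allowed, we know of no earlier complete proof.

Next, we show that under the stated definition no algorithm that treats the points symmetrically can work. The dependence of our algorithm on an order of the points is therefore necessary.

Finally, we simplify the algorithmic half of the learning theorem. The original proof runs Kruskal's algorithm on the union of the training graphs, maintains the loss through the merges, and charges the work to pairs of vertices. We use one recursion and one sort. The recursion computes minimax distances, whose relation to spanning trees and single linkage, and whose computability in quadratic time, are classical (Hu, 1961; Gower & Ross, 1969; Sibson, 1973). Its step, contracting a vertex's lightest edge, goes back to Borůvka (1926). The statistical half remains the standard union bound that Garg and Kalai use.

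## 2. Learning Preliminaries

We adopt the definitions of Garg & Kalai (2017). All sets to be clustered are finite and have at least two points. Write $\Pi(S)$ for the partitions of $S$ with at least two parts. For partitions $Y,Z$ of the same set, the *loss* $\ell(Y,Z)$ is the fraction of pairs of distinct points that are together in one and apart in the other, i.e., one minus the Rand Index. For partitions of different sets the loss is 1.

A *problem* is a dataset $X$ with a ground truth clustering $Y$. A learner sees $n$ independent problems from an unknown distribution $\mu$ and returns an algorithm $c$, whose error is $\ell_\mu(c)=\mathrm{E}_{(X,Y)\sim\mu}[\ell(Y,c(X))]$. It *agnostically learns* a class if, for every $\mu$, a number of problems polynomial in $1/\epsilon$ and $1/\delta$ brings its error within $\epsilon$ of the best in the class with probability at least $1-\delta$. Both the learner and its output must run in polynomial time.

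Logarithms are natural. Apart from sorting and graph search, our only outside tool is the inequality of Hoeffding (1963), needed only for Theorem 1. If $D_1,\dots,D_n\in[-1,1]$ are independent with common mean $m$, then for $s>0$,

$$\Pr\Big[\frac1n\sum_i D_i\le m-s\Big]\le e^{-ns^2/2}. \tag{1}$$

## 3. Learning the single-linkage threshold

Here a dataset is an undirected graph $X=(V,E,W)$ with non-negative edge weights. Give missing edges weight $\infty$, and let $G_r$ be the graph on $V$ whose edges are the pairs of weight at most $r$. Single linkage $C_r$ returns the components of $G_r$. The *height* $h(x,y)$ is the least $r\in[0,\infty]$ at which $x$ and $y$ are connected in $G_r$. Thus $C_r$ puts $x$ and $y$ together exactly when $h(x,y)\le r$.

**Lemma 1.** *All heights can be computed with $O(|V|^2)$ operations.*

*Proof.* A single vertex is trivial, as $h(x,x)=0$. Otherwise take any vertex $v$, and let $u\ne v$ minimize $W(u,v)$. Delete $v$, and replace $W(u,x)$ by $\min\{W(u,x),W(v,x)\}$ for each $x\notin\{u,v\}$. Compute the heights $h'$ of this smaller graph recursively.

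For $r<W(u,v)$, the vertex $v$ is isolated in $G_r$ and our step just deletes it. For $r\ge W(u,v)$, our step contracts the edge $uv$ of $G_r$. Hence, for $x,y\ne v$,

$$h(x,y)=h'(x,y),\qquad h(v,x)=\max\{W(u,v),\,h'(u,x)\}.$$

Working in place, each level of the recursion takes $O(|V|)$ operations. □

As in the original theorem, weights and thresholds are $b$-bit numbers, and the size of the training set is $N=\sum_i|V_i|^2$. Let $R$ be the set of positive $b$-bit numbers, so that $|R|\le 2^b$. We count arithmetic operations at unit cost, as the original proof does. Appendix A removes this convention.

**Theorem 1** (Garg & Kalai). *The class $\{C_r\mid r\in R\}$ is agnostically learnable. Given $n$ training problems, a deterministic algorithm finds in $O(N\log N)$ operations a threshold $\hat r$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\ell_\mu(C_{\hat r})\le\min_{r\in R}\ell_\mu(C_r)+\epsilon,\qquad\text{where }\epsilon=\sqrt{2(b+\log 1/\delta)/n}.$$

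*Proof.* We minimize $L(r)=\sum_i\ell(Y_i,C_r(X_i))$ over $R$. Raise zero weights to $\min R$. This changes no $C_r$ with $r\in R$, and puts the height of every pair of distinct vertices in $R\cup\{\infty\}$. A problem in which $Y_i$ does not partition $V_i$ adds a constant to $L$, so we skip it. In every other problem $i$, give each pair $e$ the value $s_e=-1/\binom{|V_i|}{2}$ if it is together in $Y_i$, and $s_e=1/\binom{|V_i|}{2}$ otherwise. This is the change in loss when the pair goes from apart to together, so

$$L(r)=\text{constant}+\sum_{e\,:\,h(e)\le r}s_e. \tag{2}$$

The minimum is therefore attained at $\min R$ or at a finite height. Compute the heights by Lemma 1 and sort the pairs by height. One running sum then evaluates (2) at all these candidates.

For the error bound, let $r^*$ minimize $\ell_\mu(C_r)$. A threshold $r$ with $\ell_\mu(C_r)>\ell_\mu(C_{r^*})+\epsilon$ is chosen only if $L(r)\le L(r^*)$. By (1), applied to $D_i=\ell(Y_i,C_r(X_i))-\ell(Y_i,C_{r^*}(X_i))$, this has probability at most $e^{-n\epsilon^2/2}=e^{-b}\delta$. There are at most $2^b$ such thresholds, so the total probability is at most $\delta$. Since $C_{\hat r}$ runs by graph search, agnostic learnability follows. □

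**One pair per problem.** A randomized learner does not even need Lemma 1. Keep one uniformly random pair from each training problem, and score $C_r$ by whether it errs on that pair (always scoring 1 on a skipped problem). The $n$ scores are independent, lie in $\{0,1\}$, and have mean $\ell_\mu(C_r)$. The proof above, with $s_e=\pm1$, thus gives the same bound, with the probability now including the learner's coins. Each graph requires just one height, which can be found by binary search over its sorted edge weights, with one graph search per step. This learner is quasilinear even in the sparse input size $\sum_i(|V_i|+|E_i|)$. Sampling pairs to choose among clusterings of a single dataset appears in (Kushagra *et al.*, 2018).

## 4. Why meta-clustering is possible

This section is independent of the last. Let $D(X)$ be the set of symmetric functions $d:X\times X\to[0,\infty)$ that vanish exactly on the diagonal. A *clustering algorithm* $A$ maps each $d\in D(X)$ to some $A(d)\in\Pi(X)$. A *meta-clustering algorithm* $M$ maps $t\ge1$ training problems $(d_i,C_i)$, with $d_i\in D(X_i)$ and $C_i\in\Pi(X_i)$, to a clustering algorithm. The axioms are as follows.

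**Richness.** For every $X$, each $C\in\Pi(X)$ equals $A(d)$ for some $d\in D(X)$.

**Consistency.** Suppose $d,d'\in D(X)$ satisfy $d'\le d$ on pairs that are together in $A(d)$, and $d'\ge d$ on pairs that are apart. Then $A(d')=A(d)$.

**Meta-Scale-Invariance.** Suppose $M$ returns $A$ on $(d_i,C_i)_{i\le t}$ and $A'$ on $(\alpha d_i,C_i)_{i\le t}$, where $\alpha>0$. Then $A'(\alpha d)=A(d)$ for every $d$.

It helps to ask why single linkage needs an argument about paths. It may find that two points are far apart and still put them together through a chain. The change from $d$ to $d'$ can then reverse that comparison. We use an algorithm whose output agrees with every comparison it makes.

**Theorem 2** (Garg & Kalai). *Some meta-clustering algorithm satisfies Meta-Scale-Invariance and, on every training set, returns an algorithm satisfying Richness and Consistency.*

*Proof.* Let $r>0$ be the largest distance in the first training problem. Fix an order on each set $X$, independent of the distances. The leader algorithm $B$ repeats the following step until no points remain:

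> Let $p$ be the first remaining point. Ask of each remaining $x$, including $p$, whether $d(p,x)\le r$. Remove the points that answer yes, as one cluster.

*Meta-Scale-Invariance.* Both $d$ and $r$ are multiplied by $\alpha$, so no answer changes.

*Consistency.* Each yes concerns a pair that ends up together, and each no a pair that ends up apart. So on passing from $d$ to $d'$, no answer changes.

*Richness.* Given $C$, put distinct points at distance $r$ if they are together in $C$, and $2r$ otherwise. Each step then removes one cluster of $C$.

If a single cluster is a legal output, we are done. Otherwise, let $A(d)=B(d)$ unless $B(d)=\{X\}$. In that case let $A(d)=\{X\setminus\{z\},\{z\}\}$, where $z$ is the point farthest from the first point $p$ of $X$, with ties broken by the order. Scaling does not change $z$, and the proof of Richness is unaffected. Consistency needs checking only when $B(d)=\{X\}$. There $d'$ moves $z$ no closer to $p$ and every other point no farther, so the same $z$ is selected and all other points stay within $r$ of $p$. Thus $B(d')$ is $\{X\}$ or $\{X\setminus\{z\},\{z\}\}$, and either way $A(d')=A(d)$. □

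The algorithm makes $O(k|X|)$ comparisons when it returns $k$ clusters. Any positive radius that scales with the training distances would serve, including Garg and Kalai's choice of the least distance between different training clusters.

Unlike single linkage, our algorithm depends on an order of the points. The axioms permit this, and with outputs in $\Pi(X)$ they force some such asymmetry. Call $A$ *symmetric* on $X$ if permuting the points of $X$ permutes the output in the same way.

**Proposition 1.** *If $|X|\ge3$, no symmetric map $A:D(X)\to\Pi(X)$ satisfies both Richness and Consistency.*

*Proof.* Given $d$, let $d_0$ put all distinct points at the least positive distance occurring in $d$. By symmetry, $A(d_0)$ has all pairs together or all pairs apart, and $\Pi(X)$ excludes the former. Since $d\ge d_0$, Consistency shows that $A(d)$ also consists of singletons. As $d$ was arbitrary, Richness fails. □

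In particular, no choice of threshold, and no symmetric modification, makes single linkage prove Theorem 2 under the stated definition.

## 5. Conclusion

Once the training problems supply a radius, meta-clustering only requires an algorithm whose output agrees with its own comparisons against that radius. The leader algorithm has this property by construction, and splitting off one farthest point keeps its output from being trivial. Learning a single-linkage threshold is likewise a matter of pairs: each pair joins at one height, so the training loss is a running sum.

## A. Complete details: bounded precision

Exact sums in (2) can have large denominators when the training graphs have many different sizes. To avoid this, round each $s_e$ down to a multiple of $1/(8N)$. All sums are then integers of $O(\log N)$ bits divided by $8N$, and weights and heights are only compared and copied. The running time is $N\cdot\mathrm{poly}(b,\log N)$ even when arithmetic is charged by the bit.

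The error bound is unchanged. Each sum moves by at most $1/8$, so the chosen threshold satisfies $L(\hat r)\le L(r^*)+1/4$. We may assume $\epsilon<1$, since the loss lies in $[0,1]$, and we have $\epsilon\ge\sqrt{2/n}>1/(4n)$. By (1), a given threshold with excess error above $\epsilon$ is chosen with probability at most

$$\exp\Big(-\frac n2\Big(\epsilon-\frac1{4n}\Big)^2\Big)\le \exp\Big(-\frac{n\epsilon^2}{2}+\frac14\Big)=e^{1/4-b}\delta.$$

For $b\ge1$, the union bound gives a total of at most $(2/e)^b e^{1/4}\delta\le 2e^{-3/4}\delta<\delta$.
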